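# Rep-IS: Reducing Importance Imbalance to Its r-th Root using r Copies of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling (IS) reduces the noise of stochastic gradient descent (SGD), but threads that sample only from their own shards can lose this benefit when the shards are unequally important. Wang, Li, Ye and Chen balance the shards for importances that are fixed in advance. The optimal importance, the gradient norm, instead moves with the iterate. We ask how well one fixed data layout can balance all importance vectors at once.

Suppose that ideal IS gains a factor $1/\psi$ over uniform sampling. We show that with $r$ suitably placed copies of each sample, independent local sampling loses at most a factor $\psi^{-1/r}$. No layout and no unbiased sampling rule can improve this bound asymptotically, even in its constant. Random shuffling is not a substitute: on a single convex problem, local sampling incurs the worst-case loss on every layout with distinct shards. For low-dimensional linear models, in contrast, one shuffle works at all iterates up to an explicit error term.

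## 1 Introduction

We consider the regularized empirical risk minimization problem
$$\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^n\phi_i(w)+\frac\mu2\|w\|^2,\tag{1}$$
where each $\phi_i$ is convex and $\mu>0$. Fix subgradients $g_i(w)\in\partial\phi_i(w)$, and let $\bar g(w)$ be their mean. SGD uses an unbiased estimate $\hat g_t$ of $\bar g$ in the update
$$w_{t+1}=w_t-\lambda_t(\hat g_t+\mu w_t).\tag{2}$$
In each round, each of $m$ threads contributes one sample to $\hat g_t$.

### 1.1 Importance Sampling on Local Data

Call $b_i=\|g_i(w)\|$ the *importance* of sample $i$, and put
$$M_p=M_p(b)=\Big(\frac1n\sum_ib_i^p\Big)^{1/p},\qquad \psi=\frac{M_1^2}{M_2^2}\le1.$$
With $m$ uniform draws, the standard variance bound is $M_2^2/m$. Drawing from the whole dataset in proportion to $b_i$, which we call *global IS*, lowers it to $M_1^2/m$ [2, 3]. The gain is therefore $1/\psi$. For the hinge loss on unit-norm data, $\psi$ is the fraction of samples that violate the margin.

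Wang et al. [1] combine IS with asynchronous SGD and let each thread sample from its own shard. They identify *importance imbalance*: the shards may have unequal importance sums $\Phi_a$. They use the Lipschitz constants $L_i$ as fixed importances and rearrange or shuffle the data to make the $\Phi_a$ nearly equal.

### 1.2 Moving Importance: Shuffling and Replication

A layout balanced for the $L_i$ need not be balanced for the gradient norms, which change during training. This leads to our question:

> How much of the gain of IS can a layout, fixed before training, guarantee at every iterate?

Two lines of earlier work are closest to it.

**Shuffling.** Splitting a population at random and drawing one unit from each part in proportion to its size is the survey design of Rao, Hartley and Cochran [4]. For one fixed $w$, its variance, averaged over the split, is at most that of global IS. Csiba and Richtárik [5] sample from buckets in a similar way, with static importances. The guarantee of [4] does not cover iterates that depend on the split.

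**Replication.** Batch codes [6] use copies to serve any small set of requests. Aktaş et al. [7] study load balance under a uniformly random demand vector. Stochastic gradient coding [8] uses copies to tolerate stragglers. To our knowledge, the trade-off between storage and the worst-case variance of local IS has not been studied.

### 1.3 Rep-IS for Guaranteed Variance Reduction

Rep-IS keeps the local sampling rule of [1], stores each sample on $r$ threads, and adjusts the weights. The only extra communication is one scalar per thread in each round. We prove the following.

* Its variance is at most $\psi^{-1/r}M_1^2/m$ at every $w$ (Theorem 2). This is asymptotically optimal over all layouts and all unbiased rules, including coordinated ones (Theorem 1). Thus one copy guarantees no gain, and two copies guarantee the square root of the ideal gain. For large $n$, $O(\log(2/\psi))$ copies lose only a constant factor (Lemma 2).
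* If threads may coordinate, the minimax imbalance has an exact formula for every list of importance values, and one layout is optimal for all lists (Theorem 3).
* The factor $\psi^{-1/r}$ governs the convergence rate, even for random layouts (Lemma 3 and Theorem 4). In particular, reusing one shuffle can cost a factor of nearly $m$, however large $n$ is.
* For linear models, the guarantee of [4] holds at all $w$ simultaneously, up to a term involving only the $O(d\log n)$ most important samples (Theorem 5).

Section 2 presents the algorithm and the variance bounds, and Section 3 the convergence analysis. Section 4 gives numerical values and treats linear models. Section 5 concludes.

## 2 Importance Sampling on Replicated Shards

A *layout* gives each sample $i$ a nonempty set $H_i\subseteq[m]$ of holders. The shard of thread $a$ is $D_a=\{i:a\in H_i\}$. For an integer $1\le r\le m$, an *$r$-layout* is one with $\sum_i|H_i|\le rn$. We use two particular layouts, assuming the necessary divisibility.

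* **Complete layout:** every $r$-subset of $[m]$ occurs equally often as $H_i$.
* **Grid layout:** the threads form $r$ equal groups, and every set containing exactly one thread from each group occurs equally often.

In both, each thread stores $rn/m$ samples.

### 2.1 Local Sampling with Overlapping Shards

Suppose that the threads draw samples $i_a\in D_a$ independently, and let $q_i$ be the expected number of threads that draw $i$. We use the balance heuristic of Veach and Guibas [9]:
$$\hat g=\sum_a\frac{g_{i_a}}{nq_{i_a}}.\tag{3}$$
This estimate is unbiased if $q_i>0$ whenever $b_i>0$. Bounding each thread's variance by its second moment gives
$$\mathbb E\|\hat g-\bar g\|^2\le V:=\frac1{n^2}\sum_{i:b_i>0}\frac{b_i^2}{q_i}.\tag{4}$$

**Algorithm 1 (one round of Rep-IS)**

1. Each thread $a$ publishes $\Phi_a=\sum_{i\in D_a}b_i$.
2. Each thread with $\Phi_a>0$ independently draws $i_a=i\in D_a$ with probability $b_i/\Phi_a$.
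3. The threads form (3), with $q_i=\sum_{a\in H_i}b_i/\Phi_a$, and apply (2).

For $r=1$ this is the local sampling of [1], and $V=\sum_a\Phi_a^2/n^2$ is smallest when the $\Phi_a$ are equal. We assume that threads know the importances of their own samples. The upper bounds in this section also hold when $b_i$ is any upper estimate of $\|g_i\|$, with $M_p$ and $\psi$ computed from the estimates.

### 2.2 Importance Imbalance

A set $K$ of threads *traps* sample $i$ if $H_i\subseteq K$. Suppose that $b$ is constant on a set $S$ trapped by $k$ threads and zero elsewhere. Then $\sum_{i\in S}q_i\le k$, so for any local probabilities the Cauchy–Schwarz inequality gives
$$V\ge M_1^2/k.\tag{5}$$
Large trapped sets are unavoidable, by a counting argument familiar from batch codes [6]. Put $\pi_k=\binom kr/\binom mr$.

**Lemma 1.** *For $r\le k\le m$, every $r$-layout has $k$ threads that trap at least $n\pi_k$ samples.*

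*Proof.* Assume $k<m$, since otherwise the claim is trivial. A uniformly random $k$-set traps a sample with $j$ holders with probability $\theta_j=\binom kj/\binom mj$. The differences $\theta_j-\theta_{j+1}=\theta_j(m-k)/(m-j)$ are nonnegative and nonincreasing. Hence $\theta$ is nonincreasing and convex. By Jensen's inequality, the expected number of trapped samples is at least $n\theta_r=n\pi_k$. ∎

**Theorem 1.** *Let $\phi_i(w)=w_i^2/2$ on $\mathbb R^n$. Let $r\le k\le m$ and $N=\lceil n\pi_k\rceil\ge k$. For every $r$-layout there is a point $w$, with $\psi=N/n$, at which every unbiased estimate $\hat g=\sum_a\alpha_ag_{i_a}$ with $i_a\in D_a$ satisfies*
$$\mathbb E\|\hat g-\bar g\|^2\ge\Big(1-\frac{r-1}k\Big)\Big(1-\frac kN\Big)\,\psi^{-1/r}\,\frac{M_1^2}m.$$
*The indices $i_a$ and the real weights $\alpha_a$ may have any joint distribution.*

*Proof.* Let $w$ be the indicator of $N$ samples trapped by $k$ threads. Then $\hat g$ has at most $k$ nonzero coordinates, and their sum has mean $N/n=M_1$. Thus $\mathbb E\|\hat g\|^2\ge M_1^2/k$. Since $\|\bar g\|^2=M_1^2/N$, the variance is at least $(1-k/N)M_1^2/k$. Finally, $\psi\ge\pi_k\ge((k-r+1)/m)^r$, so $\psi^{-1/r}/m\le1/(k-r+1)$. ∎

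Both prefactors tend to one when $r$ and $k/m$ are fixed and $m,\,n/m\to\infty$.

### 2.3 Importance Balancing by Replication

Extra storage alone does not help. If groups of $r$ threads hold identical shards of equal size, then $k$ threads forming whole groups trap a fraction $k/m$ of the data. By (5), the entire gain can still be lost. The complete and grid layouts, however, match Theorem 1.

**Theorem 2.** *On the complete layout or the grid layout, Algorithm 1 satisfies*
$$V\le\psi^{-1/r}\,\frac{M_1^2}m=\Big(\frac{M_1^2}m\Big)^{1-1/r}\Big(\frac{M_2^2}m\Big)^{1/r}$$
*for every importance vector $b\ne0$.*

*Proof.* For $r=1$, sum the inequalities $\Phi_a^2\le(n/m)\sum_{i\in D_a}b_i^2$.

Now let $r\ge2$. The mean of the $\Phi_a$ is $\bar\Phi=rnM_1/m$. Put $u_a=\Phi_a/\bar\Phi$, so that the $u_a$ have mean one. Let $h_i$ be the harmonic mean of $(u_a)_{a\in H_i}$, taken to be zero if one of these numbers vanishes. For $b_i>0$ we have $b_i/q_i=\bar\Phi h_i/r$. Therefore
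$$V=\frac{M_1}m\cdot\frac1n\sum_ib_ih_i.\tag{6}$$
A harmonic mean is at most the geometric mean, so
$$\frac1n\sum_ih_i^r\le\frac1n\sum_i\prod_{a\in H_i}u_a\le1.\tag{7}$$
For the complete layout, the last step is Maclaurin's inequality. For the grid, the middle expression is the product of the $r$ group means of $u$, and the AM–GM inequality applies.

By Hölder's inequality, (7), and interpolation between $M_1$ and $M_2$,
$$\frac1n\sum_ib_ih_i\le M_{r/(r-1)}(b)\le M_1^{1-2/r}M_2^{2/r}=\psi^{-1/r}M_1.$$
Substitute this into (6). ∎

For $r=2$ and $b\in\{0,1\}^n$, this is a sharp harmonic-mean version of the bound $\sum_{uv\in E}\min(\deg u,\deg v)=O(|E|^{3/2})$ of Chiba and Nishizeki [10].

The grid needs $n\ge(m/r)^r$. When $r$ is large, random placement gives nearly the same guarantee with far fewer samples.

**Lemma 2.** *Let $r\ge2$, and let the $H_i$ be independent uniform $r$-subsets of $[m]$. Put $J=\lceil4(m+1)\ln(2n+1)+4\ln(4/\delta)\rceil$. With probability at least $1-\delta$, Algorithm 1 satisfies*
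$$V\le\Big[\Big(\frac2\psi\Big)^{1/r}+\frac mr\sqrt{\frac J{\psi n}}\,\Big]\frac{M_1^2}m\qquad\text{for all }b\ne0.$$

*Proof.* Let $P$ be the uniform law on $r$-subsets and $P_n$ the empirical law of the $H_i$. The relative Vapnik–Chervonenkis inequality [11, Theorem 5.1] states that, with probability at least $1-\delta$, every set $E$ in a class with growth function $\mathcal S$ satisfies
$$P_n(E)-P(E)\le2\sqrt{P_n(E)\,\big(\ln\mathcal S(2n)+\ln(4/\delta)\big)/n}.$$
Apply it to halfspaces in $\mathbb R^m$, identifying each $H$ with its indicator vector. Here $\mathcal S(2n)\le(2n+1)^{m+1}$, so AM–GM gives $P_n(E)\le2P(E)+J/n$ for all halfspaces.

Fix any $b$, and define $u$ and $h$ as in Theorem 2. The condition $h>\theta$ reads $\sum_{a\in H}1/u_a<r/\theta$. This is a halfspace once $1/0$ is replaced by a large number.

Obtain $h'$ by setting the $J$ largest $h_i$ to zero. For every $\theta>0$, the fraction of samples with $h'_i>\theta$ is at most $2P(h>\theta)$. Integrating and using Maclaurin's inequality gives $M_r(h')^r\le2$. As before, $h'$ contributes at most $(2/\psi)^{1/r}M_1$ to the average in (6). Each $h_i$ is at most $m/r$, so the removed terms contribute at most $(m/r)M_2\sqrt{J/n}$. ∎

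Hence, if $r\ge\log_2(2/\psi)$ and $n\ge m^2J/\psi$, the loss is at most a factor of three.

### 2.4 Optimal Balancing for Each Importance Profile

Coordinating threads can *split* each $b_i$ into nonnegative parts $x_{ia}$, $a\in H_i$. Thread $a$ then has *load* $z_a=\sum_ix_{ia}$ and samples locally from the terms $(x_{ia}/b_i)\phi_i$. The variance bound becomes $\sum_az_a^2/n^2$. We determine the worst-case loads exactly.

Assume that $\binom mr$ divides $n$, and fix a list of $n$ importance values. An *arrangement* assigns these values to the samples. Let $\Gamma_k$ be the sum of the $n\pi_k$ largest values, and let $\widehat\Gamma$ be the least concave majorant of $\Gamma$ on $\{0,\dots,m\}$. Let $Z_k$ denote the sum of the $k$ largest loads.

**Theorem 3.** *(i) On the complete layout, every arrangement has a split with $Z_k\le\widehat\Gamma_k$ for all $k$.*

*(ii) Every layout with all $|H_i|\le r$ has an arrangement for which every split has $Z_k\ge\widehat\Gamma_k$ for all $k$.*

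*Proof.* (i) Choose a split minimizing $\sum_az_a^2$, as in [12]. Each sample then sends mass only to its least-loaded holders. Order the threads so that $z_1\ge\dots\ge z_m$.

Suppose that $z_k>z_{k+1}$ or $k\in\{0,m\}$. Every sample that sends mass to the first $k$ threads is trapped by them. They trap exactly $n\pi_k$ samples, so $Z_k\le\Gamma_k$. Between consecutive such indices, $Z$ is linear and $\widehat\Gamma$ is concave. Hence $Z\le\widehat\Gamma$.

(ii) Start from $K_m=[m]$. Obtain $K_{k-1}$ by deleting from $K_k$ the thread that holds the fewest samples trapped by $K_k$. This loses at most a fraction $r/k$ of those samples. Since $\pi_{k-1}=(1-r/k)\pi_k$, each $K_k$ traps at least $n\pi_k$ samples.

The trapped sets are nested, so we can assign the values in decreasing order starting from the smallest set. Every split then has $Z_k\ge\Gamma_k$ for all $k$. Since $Z$ is concave, $Z\ge\widehat\Gamma$. ∎

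By Karamata's inequality, for every convex $\chi$ the minimax value of $\sum_a\chi(z_a)$ is exactly $\sum_k\chi(\widehat\Gamma_k-\widehat\Gamma_{k-1})$.

For example, take $b_i=L_i$ as in [1], with mean $\bar L$. Then
$$\Gamma_k\le n\min\{\bar L,\;L_{\max}(k/m)^r\}\le\frac{nk}m\,\bar L^{1-1/r}L_{\max}^{1/r}.$$
Thus a layout chosen without knowing the $L_i$ admits loads that all lie below $(L_{\max}/\bar L)^{1/r}$ times the mean load.

## 3 Convergence Analysis of Rep-IS

We take $w_1=0$ and $\lambda_t=1/(\mu t)$. In round $t$, all threads evaluate importances and gradients at a common snapshot $\hat w_t=w_{t-\tau_t}$. The delays are deterministic, with $0\le\tau_t\le\min\{\tau,t-1\}$. Let $w_\star$ minimize $F$.

### 3.1 Bounding Rep-IS

The following is a standard perturbed-iterate calculation [13], arranged to preserve the leading constant.

**Lemma 3.** *Suppose that, at every reachable point, $\|\bar g\|\le G$ and the estimate is unbiased with variance at most $\sigma^2$. Then*
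$$\mathbb E\|w_{T+1}-w_\star\|^2\le\frac{\big(\sigma+(4\tau+2)G\big)^2}{\mu^2T}.\tag{8}$$
*If $M_1\le A$ and $M_2^2\le A^2/\psi_0$ at these points, one may take $\sigma^2=A^2/m$ for global IS. For Rep-IS on the complete or grid layout, one may take $\sigma^2=\psi_0^{-1/r}A^2/m$.*

*Proof.* The vector $g_\star=-\mu w_\star$ is a subgradient of $\frac1n\sum_i\phi_i$ at $w_\star$. Monotonicity of subgradients between $0$ and $w_\star$ gives $\|g_\star\|\le G$.

By (2), $\mu t\,w_{t+1}=-\sum_{s\le t}\hat g_s$. In root mean square, $\hat g_s$ and $\mu w_s$ are therefore bounded by $\sigma+G$. It follows that
$$\mu(t-1)(w_t-\hat w_t)=-\tau_t\mu\hat w_t-\sum_{s=t-\tau_t}^{t-1}\hat g_s$$
is bounded in root mean square by $2\tau(\sigma+G)$.

Put $\Delta_t=\mu(t-1)(w_t-w_\star)$, so that $\Delta_{t+1}=\Delta_t-(\hat g_t-g_\star)$. We have $\langle\hat w_t-w_\star,\bar g(\hat w_t)-g_\star\rangle\ge0$ and $\|\bar g(\hat w_t)-g_\star\|\le2G$. Hence
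$$\mathbb E\|\Delta_{t+1}\|^2\le\mathbb E\|\Delta_t\|^2+8\tau G(\sigma+G)+\sigma^2+4G^2.$$
The increment is at most $(\sigma+(4\tau+2)G)^2$, and summing proves (8). The values of $\sigma^2$ follow from (4) and Theorem 2. ∎

### 3.2 The Worst Case Occurs along the Trajectory

The bad point in Theorem 1 depends on the layout, so one might hope that a run on a random layout never meets it. But the sampling weights write the layout into the iterate, and a convex loss can read it back. Related encodings of the training set appear in generalization lower bounds for gradient methods [14, 15].

**Theorem 4.** *Let $r\le k\le m\le n$, $N=\lceil n\pi_k\rceil$, $\psi_0=N/n$, $T\ge2$, $\tau=0$ and $0<\varepsilon<1$. There are convex piecewise-linear losses, independent of the layout, with the following properties.*

*(i) Both global IS and Algorithm 1 reach only points with*
$$M_1\le1+\varepsilon,\qquad M_2^2\le(1+\varepsilon)^2/\psi_0,\qquad\|\bar g\|\le N^{-1/2}+\varepsilon.$$

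*(ii) On every $r$-layout with distinct nonempty shards, Algorithm 1 has*
$$\mathbb E\|w_{T+1}-w_\star\|^2\ge\frac{(1-\varepsilon)(T-1)}{k\,\mu^2T^2}.$$

*Proof.* **The first round reveals the layout.** Choose $c_1,\dots,c_n\in(0,\varepsilon)$ algebraically independent over $\mathbb Q$, and write $c(D)=\sum_{i\in D}c_i$. The numbers $1/c(D)$, for nonempty $D\subseteq[n]$, are linearly independent over $\mathbb Q$. Indeed, a relation among them would be an identity of rational functions, whose poles lie on distinct hyperplanes.

Suppose that the first-round gradients are $c_ie_i\in\mathbb R^n$ and that $\nu_i$ threads draw $i$. Then
$$(\hat g_1)_i=\frac{\nu_i}{n\sum_{a\in H_i}1/c(D_a)}.$$
Let $\mathcal P$ be the finite set of vectors $-\hat g_1/(\mu s)$, over all layouts in (ii), all outcomes, and all integers $1\le s<T$. These vectors are nonzero and have nonpositive entries.

By linear independence, a nonzero coordinate $v_i$ of $v\in\mathcal P$ determines which shards contain $i$. Every shard contains such an $i$, namely its own draw. Hence $v$ determines the set of shards. By Lemma 1, we can choose a set $S(v)$ of $N$ samples trapped by $k$ threads, depending only on this set of shards.

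**The losses.** Write $w=(u,y)$, with $u\in\mathbb R^n$ and $y\in\mathbb R^{\mathcal P\times[n]}$. Put $\rho_v(u)=\langle v,u\rangle-\|v\|^2/2$. For a small $\eta>0$ with $\eta\max_{v\in\mathcal P}\|v\|\le\varepsilon$, define
$$\phi_i(u,y)=\max\Big\{-\eta,\;\;c_iu_i,\;\;\max_{v\in\mathcal P}\big[\eta\rho_v(u)+\psi_0^{-1}\mathbf 1_{i\in S(v)}\,y_{v,i}\big]\Big\}.$$
Fix a point $v(u)\in\mathcal P$ nearest to $u$. It maximizes $\rho_v(u)$. Let $g_i$ be the gradient of a maximal piece, preferring the piece $v(u)$ in ties. Since $\phi_i\ge-\eta$ and $F(0)=0$, we have $\|w_\star\|^2\le2\eta/\mu$.

**Proof of (i).** All gradients have nonnegative $y$-parts, so all iterates have $y\le0$. At such a point, if $i\notin S(v(u))$, the piece $v(u)$ is at least as large as every other piece indexed by $\mathcal P$. The $y$-part of $g_i$ is then zero.

Thus at most $N$ gradients have a nonzero $y$-part. These parts are orthogonal and have norm $1/\psi_0$. Every $u$-part has norm at most $\varepsilon$. The triangle inequality gives (i).

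**Proof of (ii).** At $w_1=0$ the unique maximal piece is $c_iu_i$. Hence $w_2=(v,0)$ for some $v\in\mathcal P$, and $S=S(v)$ is trapped by $k$ threads of the actual layout.

Call a round $t\ge2$ *regular* if every thread holding a sample of $S$ draws from $S$. Put $v^{(t)}=v/(t-1)$. Below, $O(\eta)$ is uniform over the finitely many layouts and outcomes. We claim that, for $2\le t\le T$, if rounds $2,\dots,t-1$ are regular, then
$$u_t=(1+O(\eta))\,v^{(t)},\qquad y_t\text{ is supported on the blocks }v^{(2)},\dots,v^{(t-1)}.\tag{9}$$

This holds for $t=2$. Given (9) and small $\eta$, the value $\rho_{v^{(t)}}(u_t)$ is positive and strictly largest, while $u_t\le0$ and $y_t\le0$. So $v^{(t)}$ is the unique maximal piece of every $\phi_i$, and
$$g_i(w_t)=\big(\eta v^{(t)},\;\psi_0^{-1}\mathbf 1_{i\in S}\,e_{v^{(t)},i}\big).\tag{10}$$
Round $t$ is therefore regular with conditional probability $1-O(\eta)$. In a regular round, each thread draws a sample of maximal importance in its shard, so $q_{i_a}\ge1/n$. The $u$-part of $\hat g_t$ is then an $O(\eta)$ multiple of $v$. Since $\mu t\,w_{t+1}=\mu(t-1)w_t-\hat g_t$, this proves (9) for $t+1$.

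Whenever (10) holds, the $y$-part $\hat g_t^y$ has at most $k$ nonzero coordinates, and their sum has conditional mean one. Thus $\mathbb E\|\hat g_t^y\|^2\ge(1-O(\eta))/k$ for $2\le t\le T$. All the $\hat g^y_t$ are nonnegative, so
$$\mu^2T^2\,\mathbb E\|y_{T+1}\|^2\ge\sum_{t=2}^T\mathbb E\|\hat g_t^y\|^2\ge(1-O(\eta))\frac{T-1}k.$$
Since $w_\star\to0$ as $\eta\to0$, a sufficiently small $\eta$ gives (ii). ∎

Recall that $\psi_0^{-1/r}/m\le1/(k-r+1)$. The bounds of Lemma 3 and Theorem 4 therefore agree, including the constant, as $k/r$, $N/k$ and $T$ tend to infinity and $\varepsilon\sqrt k\to0$.

For $r=k=1$ and $n\gg m^2$, every partition is nearly $m$ times worse than global IS on this problem. The advice in [1] that shuffling suffices for large datasets concerns fixed importances, and it does not extend to gradient norms.

## 4 Numerical Values and Discussion

### 4.1 Guaranteed Gain with 44 Threads

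We report no experiments. The table evaluates our bounds for $m=44$, the largest thread count in [1], when one tenth of the samples share all the importance equally. Entries are gains in $V$ over uniform sampling. Global IS gains a factor of 10.

| Copies $r$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Guaranteed by Rep-IS (Theorem 2) | 1.00 | 3.16 | 4.64 | 5.62 |
| Least $k$ with $\pi_k\ge0.1$ | 5 | 15 | 21 | 26 |
| Limit $k/(m\psi)$ on any layout's guarantee, by (5) | 1.14 | 3.41 | 4.77 | 5.91 |

### 4.2 Discussion: When Models are Low-Dimensional

Both lower bounds use $d\ge n$, a regime that includes all four datasets of [1]. For linear models with small $d$, one shuffle does much better.

Let $r=1$, let $I_{ij}$ indicate that $i$ and $j$ share a shard, and put $W_{ij}=\|g_i\|\|g_j\|-\langle g_i,g_j\rangle\ge0$. Thread $a$ contributes variance $(\Phi_a^2-\|\sum_{i\in D_a}g_i\|^2)/n^2$. The exact variances of local and global IS are thus
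$$\mathrm{Var}_{\rm loc}=\frac1{n^2}\sum_{i\ne j}W_{ij}I_{ij},\qquad\mathrm{Var}_{\rm glob}=\frac1{mn^2}\sum_{i\ne j}W_{ij}.\tag{11}$$
For a random partition into equal shards, $\mathbb EI_{ij}\le1/m$, which recovers the guarantee of [4]. We make it uniform in $w$ using the moment method of Janson, Oleszkiewicz and Ruciński [16].

Suppose that $g_i(w)=\ell_i(w)\,x_i$, where $\|x_i\|\le1$ and $\ell_i(w)=\ell(\langle x_i,w\rangle+\beta_i)$ for a nondecreasing function $\ell$. This covers the squared, logistic and hinge losses.

**Theorem 5.** *Partition the samples uniformly at random into $m$ equal shards. Let $\varepsilon>0$ and $0<\delta<1$, and suppose that*
$$p:=\Big\lceil\frac{(d+4)\ln(8n+1)+\ln(1/\delta)}{\ln(1+\varepsilon)}\Big\rceil<\frac n2.$$
*Let $R(w)$ be the sum of the $2p$ largest $|\ell_i(w)|$. With probability at least $1-\delta$, for all $w\in\mathbb R^d$,*
$$\mathrm{Var}_{\rm loc}(w)\le(1+\varepsilon)\Big[\frac n{n-2p}\mathrm{Var}_{\rm glob}(w)+\frac{2R(w)^2}{n^2}\Big].$$

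*Proof.* For $\theta>0$, put $\xi_i^\theta=\operatorname{sign}(\ell_i)\mathbf 1_{|\ell_i|>\theta}$. Since $\ell$ is monotone, a pair $(\xi^\theta,\xi^{\theta'})$ is determined by comparing the numbers $\langle x_i,w\rangle+\beta_i$ with four thresholds. These comparisons are the signs of $4n$ affine functions on $\mathbb R^{d+4}$. The usual count of faces of a hyperplane arrangement shows that at most $\sum_{j\le d+4}2^j\binom{4n}j\le(8n+1)^{d+4}$ pairs occur.

Fix one pair $(\xi,\xi')$, with support sizes $s$ and $s'$, and define
$$\omega_{ij}=|\xi_i\xi_j'|\,\|x_i\|\|x_j\|-\xi_i\xi'_j\langle x_i,x_j\rangle\in[0,2|\xi_i\xi'_j|],\qquad X=\sum_{i\ne j}\omega_{ij}I_{ij}.$$
Condition on the shards of a set $U$ of at most $2p-2$ samples. A pair not contained in $U$ shares a shard with conditional probability at most $(n/m)/(n-2p)$. The pairs inside $U$ contribute at most $2\min(s,2p)\min(s',2p)$. Hence the conditional mean of $X$ is at most
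$$B=\frac n{m(n-2p)}\sum_{i\ne j}\omega_{ij}+2\min(s,2p)\min(s',2p).$$

For $1\le j\le p$, expand $X^{j-1}$ into nonnegative monomials, and condition on the samples appearing in each. This gives $\mathbb EX^j\le B\,\mathbb EX^{j-1}$, so $\mathbb EX^p\le B^p$. By Markov's inequality and a union bound, $X\le(1+\varepsilon)B$ holds for all pairs with probability at least $1-\delta$.

Now fix $w$ and integrate over $\theta,\theta'>0$. The integral of $\omega_{ij}$ is $W_{ij}$, and
$$\int_0^\infty\min(|\operatorname{supp}\xi^\theta|,2p)\,d\theta=R(w).$$
The result follows from (11). ∎

For unit-norm data, the additive term is $O(M_1^2/m)$ whenever the top $2p$ samples carry at most a fraction $1/\sqrt m$ of the importance. This allows one sample to carry about $\sqrt m$ times a thread's fair share. Local IS can therefore be efficient even where no partition is balanced.

The additive term cannot be dropped. Take the hinge loss with $x_i\propto(1,i,\dots,i^{d-1})$, and choose a subset $S$ of one shard with $2\le|S|\le(d-1)/2$. Let $w$ be a large multiple of the coefficient vector of $\prod_{j\in S}(z-j)^2$. Exactly the samples of $S$ have nonzero gradients, so (11) gives $\mathrm{Var}_{\rm loc}=m\,\mathrm{Var}_{\rm glob}>0$.

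## 5 Conclusion

With $r$ copies of each sample, the worst-case price of sampling locally is the $r$-th root of the gain of importance sampling. Independent local sampling attains this price with the asymptotically optimal constant. Shuffling can replace replication for low-dimensional linear models whose importance is not too concentrated, but it cannot do so for general convex losses.

The analysis does not count the cost of maintaining importances. The convergence bound allows stale snapshots but not inconsistent reads. Theorem 4 concerns Algorithm 1 and uses nonsmooth losses, exact arithmetic and exponential dimension. Whether the same loss can arise along the trajectory of a high-dimensional linear model remains open.
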